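# The Price of Oversampling in Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The block power method can replace the consecutive spectral gap $\lambda_k-\lambda_{k+1}$ by the wider gap $\lambda_k-\lambda_{q+1}$ if it iterates $q\ge k$ columns. With momentum, this gives a distributed PCA algorithm that sends $\tilde O(qSn/\sqrt\gamma)$ numbers, where $S$ is the number of nodes, $n$ the dimension and $\gamma$ the relative wide gap (Xu and Li, 2022). We ask whether the spare columns really have to be paid for, at every node and in every iteration, and we show that they do. Once $n$ is polynomially large in the other parameters, every randomized protocol with accuracy $\epsilon$ must communicate $\Omega(qSn\gamma^{-1/2}\log(1/\epsilon))$ bits. The bound does not depend on the target rank, so under a wide-gap promise one eigenvector costs as much as $q$ of them. It holds for positive semi-definite local matrices, arbitrary messages and unlimited interaction over a public channel. A finite-precision version of the momentum method matches it up to logarithmic factors. A trade-off between passes and memory for streaming PCA follows.

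**Keywords:** Distributed PCA, oversampling, spectral gap, communication lower bound

## 1. Introduction

Large data sets are often spread over many machines, and the cost of finding their principal components is then governed by communication. In the standard model, each of $S$ nodes holds a matrix $A^{(j)}\succeq0$ of order $n$. One seeks a low-dimensional subspace that nearly contains the top-$k$ eigenspace of $A=\sum_jA^{(j)}$. The noisy power method (Hardt and Price, 2014) does this at a speed set by $\lambda_k-\lambda_{k+1}$, which can be tiny. Gu (2015) and Balcan et al. (2016) showed that with $q\ge k$ columns the speed is set by $\gamma=(\lambda_k-\lambda_{q+1})/\lambda_k$ instead. Xu and Li (2022) added momentum and obtained a protocol that sends

$$\tilde O\big(q\cdot S\cdot n\cdot\gamma^{-1/2}\big)\tag{1}$$

real numbers. Xu (2023) and Aguié et al. (2026) later relaxed the noise conditions of this iteration.

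The product in (1) looks wasteful. When $k=1$, all columns but one are auxiliary, and single-vector Krylov methods often compete with block methods (Meyer et al., 2024). Every node also answers in every iteration, whereas variance-reduced eigensolvers touch few summands per step (Garber et al., 2016). Moreover, a node is free to send messages other than matrix-vector products. This leads to our question:

*If only $k$ eigenvectors are wanted, can any protocol exploit the gap $\lambda_k-\lambda_{q+1}$ without paying for $q$ columns at all $S$ nodes?*

Existing lower bounds do not decide this. Simchowitz et al. (2018) proved that $\Omega(k\gamma^{-1/2}\log n)$ matrix-vector products are needed when $q=k$. The Wishart instance of Braverman et al. (2020) can be read as requiring $q/\sqrt\gamma$ products in the small dimension $n\asymp q/\sqrt\gamma$. These results, like the recent ones for linear systems (Dereziński et al., 2026) and low-rank approximation (Zhang et al., 2026), restrict access to the matrix and involve no parameter $S$. For unrestricted messages, Boutsidis et al. (2016) proved an $\Omega(kSn)$ bound for Frobenius-norm approximation, in which no gap appears.

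We answer the question negatively. First we show that a protocol which finds a constant fraction of a $q$-dimensional eigenspace must expose $\Omega(q/\sqrt\gamma)$ orthogonal approximate eigenvectors along the way, and that each costs $\Omega(Sn)$ bits. Then we split the eigenspace by a tiny perturbation that is too expensive to evaluate. The protocol cannot tell which $k$ directions are on top, so it has to find most of the $q$.

Several ideas are borrowed. Lemma 3 adapts presampling (Unruh, 2007) and density-restoring partitions (Göös et al., 2017) to Gaussian matrices. Lemma 5 is inspired by the theory of Volterra operators (Gohberg and Krein, 1970), and determinants also measure progress in Simchowitz et al. (2018). Harmonic analysis was used to show that high-precision inner products are expensive by Ghadiri et al. (2024), and Lemma 8 is a statement of that kind.

## 2. Notions and Notations

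The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n$, and $U_k$ is an orthonormal basis of its top-$k$ eigenspace. We write $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$, $P^\perp_{\mathcal V}=I-P_{\mathcal V}$, and $\|\cdot\|$ for the Euclidean or spectral norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

In the **wide-gap problem**, node $j$ holds a real matrix $A^{(j)}\succeq0$, and the sum is promised to satisfy

$$2\ge\lambda_1\ge\lambda_k\ge1,\qquad\lambda_k>\lambda_{k+1},\qquad\lambda_{q+1}\le1-\gamma.$$

With probability at least $2/3$, the output must be a subspace $\mathcal X$ of dimension at most $p$ with $\sin\theta_{\max}(\mathcal X,U_k)=\|P_{\mathcal X}^\perp U_k\|\le\epsilon$.

In a **protocol**, the nodes write bits on a public channel. Each bit is a measurable function of the writer's input, the previous bits and shared coins. The transcript and the coins determine the next writer and the output. The cost is the worst-case number of bits. A central node without data can be simulated for free. For a deterministic protocol, the inputs that produce a given transcript form a product set, so independent inputs remain independent given the transcript.

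We use the following facts. In the first two, $H$ is $n_1\times n_2$ with $n_1\ge n_2$ and has independent $\mathcal N(0,1/n)$ entries (Davidson and Szarek, 2001). For the third, see Bhatia (1997).

- **(F1)** Except with probability $2e^{-ns^2/2}$, all singular values of $H$ are within $\sqrt{n_2/n}+s$ of $\sqrt{n_1/n}$.
- **(F2)** If $f$ is 1-Lipschitz in the Frobenius norm and $\Pr[f(H)\le0]\ge1/2$, then $\Pr[f(H)\ge s]\le e^{-ns^2/2}$.
- **(F3)** The vector of singular values is 1-Lipschitz in the Frobenius norm. If $P,P'$ are spectral projectors of symmetric $A,A'$ for intervals at distance $g$, then $\|PP'\|\le\|A-A'\|/g$.

## 3. The Price of Oversampling

We state the lower bound and derive it from six lemmas, which are proved in the Appendix.

### 3.1. Main Results

**Theorem 1** *There are absolute constants $c,c_0>0$ with the following property. Let $S\ge2$, $1\le k\le q\le p$, $0<\gamma\le c$, $0<\epsilon\le1/4$ and $n\ge(Sp/(\gamma\epsilon))^{c_0}$. Then every protocol for the wide-gap problem costs at least*

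$$c\,\frac{qSn}{\sqrt\gamma}\log\frac1\epsilon\quad\text{bits}.$$

**Remark 1** Table 1 places the theorem among earlier bounds. When $p=q$ and $\epsilon$ is a small negative power of $n$, the number of bits required equals, up to a constant, the number of reals sent by the algorithm of Xu and Li (2022) on our hard inputs.

Table 1: Upper and lower bounds.

| | Bound | Unit | Setting |
|---|---|---|---|
| Balcan et al. (2016) | $\tilde O(qSn/\gamma)$ | reals | $k\le q$ |
| Xu and Li (2022) | $\tilde O(qSn/\sqrt\gamma)$ | reals | $k\le q$ |
| Simchowitz et al. (2018) | $\Omega(k\gamma^{-1/2}\log n)$ | products | $k=q$, one matrix |
| Boutsidis et al. (2016) | $\Omega(kSn)$ | bits | Frobenius error, private channels |
| Theorem 1 | $\Omega(qSn\gamma^{-1/2}\log\frac1\epsilon)$ | bits | every $k\le q$ |
| Theorem 9 | $O(qSn\gamma^{-1/2}\log^2n)$ | bits | every $k\le q$ |

**Remark 2** The output may have far more than $q$ columns, so the bound is not caused by a shortage of room in the output. It is also not caused by the size of the answer, since $U_k$ and all the products $A^{(j)}U_k$ together have only $O(kSn)$ entries.

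### 3.2. Proof of Theorem 1

We may give one node the zero matrix and pad with zero coordinates. It therefore suffices to take $S$ even and $n$ divisible by $S$, and to construct inputs of order at most $2n$. Put

$$L=\Big\lfloor\frac1{3\sqrt\gamma}\Big\rfloor,\quad\delta=\frac1L,\quad\lambda=4+\delta^2,\quad N=\frac{SpL}\epsilon,\quad C=\Big\lfloor c_1qSnL\log\frac1\epsilon\Big\rfloor.$$

We choose $c_1$ small, then require $L$ to be large, and finally choose $c_0$ large. In particular, $n\le C\le Nn$. Suppose for contradiction that a protocol succeeds with $C$ bits. We may assume that it writes exactly $C$ bits on every input, including those outside the promise.

Call a quantity *moderate* if it is at most $N^{O(1)}$, with an exponent independent of $c_0$. Call an event *negligible* if its probability is $e^{-\Omega(\sqrt n)}$. A union of $\exp(N^{O(1)}\log n)$ negligible events is negligible.

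**An expensive eigenspace.** Let $G=[G_1,\dots,G_S]\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries and blocks of equal width. Put $W_j=G_jG_j^\top$ and $W=GG^\top$. By (F1), the event $\mathcal G=\{\|W\|\le4+\delta^2/4\}$ has negligible complement. Let $E$ consist of the first $q$ columns of $I_n$. On $\mathcal G$, define

$$Y=(\lambda I-W)^{-1}E,\quad\Gamma=(E^\top Y)^{-1},\quad A_0=W+E\Gamma E^\top,\quad U=Y(Y^\top Y)^{-1/2}.$$

Then $\frac34\delta^2I\preceq\Gamma\preceq5I$ and $A_0U=\lambda U$. Since $A_0-W$ has rank $q$, all other eigenvalues of $A_0$ are at most $\|W\|\le\lambda-\frac34\delta^2$.

**Proposition 2** *Consider a deterministic $C$-bit protocol in which node $j$ holds $G_j$ and the output $\mathcal X\subset\mathbb R^n$ has dimension at most $p$. The event that $\mathcal G$ holds and at least $q/4$ singular values of $P_{\mathcal X}^\perp U$ are at most $2\epsilon$ is negligible.*

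To prove this, divide the nodes into two equal teams. Write $G=[G_+,G_-]$ and $W_\pm=G_\pm G_\pm^\top$. For subspaces $Q_+,Q_-\subset\mathbb R^n$, let $P$ be the projector onto

$$\mathcal V=\operatorname{col}(E)+Q_++W_+Q_++Q_-+W_-Q_-,$$

and set

$$\widetilde W=P^\perp WP^\perp,\qquad J=P^\perp WP,\qquad\Sigma=P-\tfrac12(P_{Q_+}+P_{Q_-}).$$

For $x\in\mathcal V$ we have

$$2x^\top\Sigma x=\|P_{Q_+}^\perp x\|^2+\|P_{Q_-}^\perp x\|^2.\tag{2}$$

Define shifted Chebyshev polynomials by $\pi_{-1}=0$, $\pi_0=1$ and $\pi_{a+1}(s)=(s-2)\pi_a(s)-\pi_{a-1}(s)$. Let $J_a=\pi_a(\widetilde W)J$. We call the pair $(Q_+,Q_-)$ *generic* if

$$\|J_a^\top J_b-\mathbf 1_{a=b}\Sigma\|\le\eta:=N^{-4}\qquad(0\le a,b\le L).\tag{3}$$

Every protocol is accompanied by a chain of generic pairs.

**Lemma 3** *Outside a negligible event, there are generic pairs $(Q_+^e,Q_-^e)$, $e=1,\dots,s$, with the following properties. The first pair is $(\{0\},\{0\})$. The spaces increase with $e$, and at most one of the two changes at each step. Finally, $\mathcal X\subset Q_+^s$. Each space $Q_\pm^s$ has moderate dimension and is a function of the transcript and $G_\pm$ alone.*

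Projecting an eigenvector onto the space $\mathcal V$ of a generic pair gives an approximate eigenvector that is close to both $Q_+$ and $Q_-$.

**Lemma 4** *Suppose that $\mathcal G$ holds and the pair is generic. For a unit vector $u\in\operatorname{col}(U)$, the vector $x=Pu$ satisfies*

$$x^\top\Sigma x+\|(\lambda I-A_0)x\|^2=O(\delta)\big(\|P^\perp u\|^2+\epsilon^2\big).$$

The next lemma extracts many orthogonal directions from a path of such projections.

**Lemma 5** *Let $D_1,\dots,D_s\in\mathbb R^{n\times q}$ have mutually orthogonal column spaces. Let $M_s\succ0$, $M_{e-1}=M_e+D_e^\top D_e$ and $R_e=\sum_{f>e}D_f$. Suppose that $B$ has $n$ columns and that, for $1\le e\le s$,*

$$D_e^\top D_e\preceq\alpha M_e,\qquad(BR_e)^\top BR_e\preceq\alpha M_e.$$

*If $0<12\alpha\le\rho^2\le1$, then $\|Bx\|\le\rho\|x\|$ on a subspace of dimension at least*

$$\frac{\rho^2}{72\alpha}\log\frac{\det M_0}{\det M_s}-q.$$

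Each of these directions costs $\Omega(Sn)$ bits.

**Lemma 6** *There is an absolute constant $\rho\in(0,1)$ with the following property. Let $Q_\pm$ have moderate dimension and be functions of the transcript and $G_\pm$. Outside a negligible event, every subspace on which*

$$\max\big\{\|(\lambda I-W)x\|,\ \|P_{Q_+}^\perp x\|,\ \|P_{Q_-}^\perp x\|\big\}\le\rho\|x\|\tag{4}$$

*has dimension $O(1+C/(Sn))$.*

**Proof of Proposition 2** Work on $\mathcal G$ and outside the negligible events of Lemmas 3 and 6. Let $P_e$ project onto the space $\mathcal V_e$ of the $e$-th pair, with $\mathcal V_0=\{0\}$. Put

$$D_e=(P_e-P_{e-1})U,\qquad M_e=U^\top P_e^\perp U+\epsilon^2I.$$

Let $B$ be the vertical stack of $\lambda I-A_0$, $P^\perp_{Q_+^s}$ and $P^\perp_{Q_-^s}$. Lemma 4 and (2) give $\|BP_eUv\|^2=O(\delta)\,v^\top M_ev$ for all $v\in\mathbb R^q$. Since $R_e=P_sU-P_eU$ and $M_s\preceq M_e$, the same bound holds for $\|BR_ev\|^2$.

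One of $Q_+^e,Q_-^e$ lies in $\mathcal V_{e-1}$. Hence Lemma 4 and (2) also give

$$\|D_ev\|^2=\operatorname{dist}(P_eUv,\mathcal V_{e-1})^2=O(\delta)\,v^\top M_ev.$$

Thus Lemma 5 applies with $\alpha=O(\delta)$. If the event in the proposition occurs, then $\mathcal X\subset\mathcal V_s$ implies

$$\log\frac{\det M_0}{\det M_s}\ge\frac q4\log\frac{1+\epsilon^2}{5\epsilon^2}\ge\frac q8\log\frac1\epsilon.$$

Intersect the subspace from Lemma 5 with $\operatorname{col}(E)^\perp$, on which $A_0=W$. For large $L$, this gives a subspace of dimension $\Omega(qL\log(1/\epsilon))$ satisfying (4). Lemma 6 bounds its dimension by $O(1+c_1qL\log(1/\epsilon))$. This is a contradiction for small $c_1$ and large $L$. □

**Hiding the target.** Let $m=\lfloor n/q\rfloor$. Draw $a_1,\dots,a_q,b_1,\dots,b_q$ independently and uniformly from $[0,m^{-1/2}]^m$. Let $Z_a,Z_b\in\mathbb R^{qm\times q}$ be block diagonal, with blocks $a_i$ and $b_i$ respectively. For a set $\mathcal I\subset\{1,\dots,q\}$ of size $k$, define

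$$F=N^{-5}E(U^\top E)^{-1},\qquad\tau_i=\frac{\|a_i+b_i\|^2}{\lambda-2},\qquad t_i=\tau_i+h\,\mathbf 1_{i\notin\mathcal I},$$

where $h=N^{-20}(8\xi_0)^{-q-1}$ and $\xi_0=10m\,2^{2C/m}$.

Node $j$ receives $\operatorname{diag}(W_j,0)$, of order $n+qm$. Nodes 1 and 2 add, respectively,

$$\begin{bmatrix}FF^\top&FZ_a^\top\\Z_aF^\top&I\end{bmatrix}+\begin{bmatrix}E\Gamma E^\top-F(\operatorname{diag}(t)+2I)F^\top&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}FF^\top&FZ_b^\top\\Z_bF^\top&I\end{bmatrix}.\tag{5}$$

In (5), round the entries of $\Gamma$, $F$ and $t$ down to multiples of $h^2$, and call the rounded triple $\omega$. Finally, divide all inputs by $\lambda-\delta^2/10$. Outside $\mathcal G$, use any fixed input. Write $u_1,\dots,u_q$ for the columns of $U$.

**Lemma 7** *On $\mathcal G$, these inputs are positive semi-definite and satisfy the promise. For every $i\in\mathcal I$, the vector $(u_i,0)$ is within $\epsilon/10$ of the top-$k$ eigenspace of their sum.*

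**Lemma 8** *For any two choices of $\mathcal I$, the joint laws of $G$ and the output differ by at most $0.01$ in total variation.*

Let $\mathcal X'$ be the image of the output under projection onto the first $n$ coordinates. Say that $i$ is *found* if $\mathcal G$ holds and $\|P^\perp_{\mathcal X'}u_i\|\le1.1\epsilon$. By Lemma 7, each $i\in\mathcal I$ is found with probability at least $0.66$. By Lemma 8, for one fixed $\mathcal I$, *every* $i\le q$ is found with probability at least $0.65$.

Consequently, with probability at least $0.3$, at least half of the indices are found. The squared singular values of the corresponding submatrix of $P^\perp_{\mathcal X'}U$ average at most $1.21\epsilon^2$. Hence at least $q/4$ singular values of $P^\perp_{\mathcal X'}U$ are at most $2\epsilon$.

On the other hand, fix $a$, $b$ and the coins. For each fixed value of $\omega$, the input of node $j$ is a function of $G_j$, so Proposition 2 applies. Only $q$ rows of $F$ are nonzero, so $\omega$ takes at most $(11/h^2)^{2q^2+q}=\exp(N^{O(1)}\log n)$ values. A union bound shows that the event of probability $0.3$ is negligible. This contradiction proves Theorem 1.

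## 4. Applications

### 4.1. Distributed PCA

Theorem 1 counts bits, while (1) counts reals. The momentum iteration can be run with short messages, which settles the complexity up to logarithms.

**Theorem 9** *Under the assumptions of Theorem 1, the wide-gap problem has a protocol of cost $O(qSn\gamma^{-1/2}\log^2n)$. Its complexity is therefore $\tilde\Theta(qSn/\sqrt\gamma)$ for every $k\le q$.*

**Proof** We simulate exact products with a symmetric matrix $A'$ close to $A$. Maintain a public orthonormal list $v_1,v_2,\dots$, extended whenever a vector to be multiplied leaves its span. For each new $v_i$, the nodes publish $A^{(j)}v_i$ to entrywise precision $n^{-10}$. Let $w_i$ be the sum of these messages.

Complete the final list to an orthonormal basis. Define the symmetric matrix $A'$ by $v_l^\top A'v_i=v_l^\top w_i$ for every listed $i$ and every $l\ge i$, and let it agree with $A$ on the remaining block. Then $A'v_i$ can be computed once $w_1,\dots,w_i$ are known, and $\|A'-A\|\le2n^{-8}$. Each product costs $O(Sn\log n)$ bits.

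Run the unnormalized iteration of Xu and Li (2022), $X_{t+1}=A'X_t-\beta X_{t-1}$, with $X_{-1}=0$ and $2\sqrt\beta=1-\gamma/2$. Start from a uniformly random orthonormal $X_0\in\mathbb R^{n\times q}$. With probability at least $2/3$, $\sigma_{\min}(U_q^\top X_0)\ge n^{-2}$ (Hardt and Price, 2014). We have $X_T=\phi(A')X_0$ for a scaled Chebyshev polynomial $\phi$ of the second kind, and

$$\frac{\max_{|s|\le1-\gamma/2}|\phi(s)|}{\min_{s\ge1-\gamma/4}\phi(s)}\le(T+1)e^{-\Omega(T\sqrt\gamma)}.$$

Let $\mathcal U'$ be the eigenspace of $A'$ for eigenvalues above $1-\gamma/2$. By (F3), its unit vectors are within $O(n^{-7})$ of $\operatorname{col}(U_q)$. Thus every $w\in\mathcal U'$ equals $P_{\mathcal U'}X_0z$ for some $z$ with $\|z\|\le2n^2\|w\|$.

Again by (F3), every unit $u\in\operatorname{col}(U_k)$ is within $O(n^{-7})$ of its projection $u'$ onto the eigenspace of $A'$ above $1-\gamma/4$. Choose $w\in\mathcal U'$ with $\phi(A')w=u'$. Then

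$$\|X_Tz-u'\|\le2n^2(T+1)e^{-\Omega(T\sqrt\gamma)}.$$

So $\operatorname{col}(X_T)$ is a valid output for some $T=O(\gamma^{-1/2}\log n)$. □

### 4.2. Memory-Efficient Streaming PCA

Consider an algorithm that makes $R$ passes over a fixed list of vectors $z_i$ and keeps $M$ bits between items. Its output is determined by its final state and its coins.

**Theorem 10** *Under the assumptions of Theorem 1 with $S=2$, solving the wide-gap problem for $A=\sum_iz_iz_i^\top$ requires $RM=\Omega(qn\gamma^{-1/2}\log(1/\epsilon))$.*

**Proof** Two nodes write their matrices as sums of rank-one terms and concatenate the lists. They simulate each pass by publishing the memory state twice. Apply Theorem 1. □

In particular, an algorithm with $\tilde O(qn)$ bits of memory needs $\tilde\Omega(\gamma^{-1/2})$ passes even when $k=1$.

## 5. Conclusion

Up to logarithms, no protocol improves on the product $qSn/\sqrt\gamma$ attained by the momentum power method, whatever the target rank. The result has three limitations. The dimension must exceed a polynomial whose degree we have not optimized. The upper and lower bounds differ by a factor $\log^2n/\log(1/\epsilon)$. For $k<q$, the hard inputs have a very small consecutive gap, and it remains open how the cost falls when that gap is also bounded below.

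## References

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. ICML, 2026.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. COLT, 2016.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC, 2016.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43, 2002.

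D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

I. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 37, 2015.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. NIPS, 2014.

R. A. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. SODA, 2024.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

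D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.

Z. Xu. On the accelerated noise-tolerant power method. AISTATS, 2023.

Z. Xu and P. Li. Faster noisy power method. ALT, 2022.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## Appendix

A *query* to $G_\pm$ at $x$ returns $G_\pm^\top x$ and $W_\pm x$. A *probe* is a finite sequence of queries to one team's matrix, each a measurable function of the earlier answers. Let $\kappa=N^{-13}$.

**Lemma 3.1** *Fix a probe of moderate length for each team, and let $Q_\pm$ be the spans of their query vectors. Let $x\in\mathcal V$ be a unit vector determined by the answers. Given the answers, with probability at least $1-e^{-9\kappa n}$,*

$$|\langle J_ax,J_bx\rangle-\mathbf 1_{a=b}\,x^\top\Sigma x|\le\eta/2\qquad(0\le a,b\le L).\tag{6}$$

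**Proof** Put $\mathcal T_\pm=G_\pm^\top Q_\pm$ and $\mathcal T=\mathcal T_+\oplus\mathcal T_-$. The answers are adaptive linear measurements that reveal exactly $P_{Q_\pm}G_\pm$ and $G_\pm P_{\mathcal T_\pm}$. Given them, the blocks $P_{Q_\pm}^\perp G_\pm P_{\mathcal T_\pm}^\perp$ are therefore independent, with independent $\mathcal N(0,1/n)$ entries in orthonormal bases of the corresponding subspaces.

The matrix $H=P^\perp G$ vanishes on $\mathcal T$ and is a Gaussian map from $\mathcal T^\perp$ to $\mathcal V^\perp$. The vector $g=P_{\mathcal T}^\perp G^\top x$ uses only rows of the residual blocks in directions within $\mathcal V$, so it is independent of $H$. We have

$$Jx=Hg,\qquad\widetilde W=HH^\top,\qquad\|g\|^2=\sum_\pm\|P_{Q_\pm}^\perp x\|^2\,\frac{\chi^2_{n/2-\dim\mathcal T_\pm}}n.$$

If $x^\top\Sigma x=0$, then $g=0$ and (6) is trivial. Otherwise, bidiagonalize $H$ starting from $g/\|g\|$. This gives an upper bidiagonal matrix $H'$ with $\sqrt nH'_{ii}\sim\chi_{\dim\mathcal V^\perp-i+1}$ and $\sqrt nH'_{i,i+1}\sim\chi_{\dim\mathcal T^\perp-i}$ (Dumitriu and Edelman, 2002). Let $T$ be the leading block of order $L+1$ of $H'H'^\top$. In the new basis, $J_ax=\|g\|H'_{11}\pi_a(T)e_1$ for $a\le L$.

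Let $T_0$ be the tridiagonal matrix with diagonal entries 2 and adjacent entries 1, so that $\pi_a(T_0)e_1=e_{a+1}$. Let $\zeta$ be a small constant times $\eta/L^2$. By concentration of the $O(L)$ chi variables involved, except with probability $O(L)e^{-\Omega(\zeta^2n)}\le e^{-9\kappa n}$,

$$\|T-T_0\|\le\zeta,\qquad\big|\|g\|^2(H'_{11})^2-x^\top\Sigma x\big|\le\zeta.$$

The recurrence gives

$$\pi_a(T)e_1-e_{a+1}=\sum_{b<a}\pi_{a-1-b}(T_0)(T-T_0)\pi_b(T)e_1.$$

Since $|\pi_j|\le j+1$ on $[0,4]$, induction on $a$ bounds the norm of this difference by $2L^2\zeta$. This proves (6). □

**Proof of Lemma 3** Alongside the protocol, each team maintains a probe and a set $\mathcal R_\pm$ containing its matrix. Initially the probe is empty and the set is the whole space. Let $\mu_\pm$ be the Gaussian law conditioned on $\mathcal R_\pm$, and put $\kappa_+=\kappa$ and $\kappa_-=3\kappa$.

A *test* consists of an extension of the team's probe by $L+1$ queries and an event determined by all the answers. It is *rare* if, under the Gaussian law, its probability given the answers of the current probe is always at most $e^{-2\kappa_\pm n}$. The team is *stable* if every rare test has $\mu_\pm$-probability at most $e^{-\kappa_\pm n}$. Both teams are initially stable.

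*The process.* When a node writes a bit, its team restricts its set to the matrices consistent with that bit. While the team is unstable, it chooses a violating rare test and checks whether the event occurs. It restricts its set according to the outcome, and if the outcome is "yes" it adopts the extended probe. After the last bit, team $+$ appends queries at a basis of $\mathcal X$ and stabilizes once more.

A team gives up after $\lceil ne^{\kappa_\pm n}\rceil$ consecutive "no" outcomes in one stage, or at its $\nu$-th "yes", where $\nu=\lceil4N/\kappa\rceil$. There are finitely many histories. We fix the choice of test in advance as a function of the transcript so far and the team's own outcomes.

Let the pairs be the spans of the probes at the start and after each of the $C+1$ stages. A team that gives up takes $\{0\}$ as its final space. If neither gives up, all the stated properties except genericity hold by construction.

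*Giving up is negligible.* Each check has conditional probability at least $e^{-\kappa_\pm n}$ of a "yes". So each of the at most $C+1+\nu$ runs of "no" outcomes reaches its limit with probability at most $e^{-n}$.

A team's history up to its $\nu$-th "yes" is determined by the transcript and, for each "yes", its stage and the length of the preceding run. There are at most $2^C(2n(C+1)e^{\kappa_\pm n})^\nu$ such histories. Each requires $\nu$ successive fixed rare tests to succeed, which has Gaussian probability at most $e^{-2\nu\kappa_\pm n}$. The total is at most $2^Ce^{-\nu\kappa n/2}\le e^{-n}$.

*Genericity.* Condition on the history at the start or at the end of a stage. Both teams are stable, and $(G_+,G_-)$ has law $\mu_+\otimes\mu_-$. Define $\bar\mu_\pm$ by drawing from $\mu_\pm$ and then resampling from the Gaussian law given the probe's answers. Every test event $\mathcal E$ satisfies

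$$\mu_\pm(\mathcal E)\le e^{-\kappa_\pm n}+e^{2\kappa_\pm n}\bar\mu_\pm(\mathcal E).\tag{7}$$

Indeed, the part of $\mathcal E$ on which its conditional Gaussian probability is at most $e^{-2\kappa_\pm n}$ is a rare test. Markov's inequality bounds the rest.

Choose a $1/4$-net of the unit sphere of $\mathcal V$ as a function of the answers, with $\exp(N^{O(1)})$ indexed points. Let $\mathcal E$ be the failure of (6) at the point with a given index. With either team's matrix fixed, $\mathcal E$ is a test for the other team, because $J_0x,\dots,J_Lx$ can be computed with $L+1$ products by $W$. Applying (7) twice and then Lemma 3.1 gives

$$(\mu_+\otimes\mu_-)(\mathcal E)\le e^{-\kappa n}+e^{2\kappa n}\big(e^{-3\kappa n}+e^{6\kappa n}e^{-9\kappa n}\big)=3e^{-\kappa n}.$$

Take a union bound over net points and stages. The matrices in (3) are symmetric and supported on $\mathcal V$, so (6) on the net implies (3). □

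**Proof of Lemma 4** Put $y=P^\perp u$. Since $A_0u=\lambda u$ and $\operatorname{col}(E)\subset\mathcal V$,

$$(\lambda I-\widetilde W)y=Jx,\qquad(\lambda I-A_0)x=J^\top y-Jx.\tag{8}$$

Fix a unit vector $v\in\mathcal V$. Let $z_a=\langle J_av,y\rangle$ for $0\le a\le L$, and let $z_{-1}=v^\top\Sigma x$. Pair the first identity in (8) with $J_av$. The recurrence and (3) give

$$|z_{a+1}-2z_a+z_{a-1}|\le\delta^2|z_a|+\eta\qquad(0\le a<L).$$

Bounding the Gram matrix of the vectors $J_av$ by (3) gives

$$\sum_{a=0}^Lz_a^2\le b^2:=(v^\top\Sigma v+2L\eta)\|y\|^2.$$

Sum the second differences twice and use Cauchy–Schwarz. On $\{-1,\dots,L\}$, the sequence $z$ is then within $\sqrt\delta\,b+L^2\eta$ of the affine sequence through $z_{-1}$ and $z_0$. An affine sequence is bounded on this range by a constant times its root mean square over $\{0,\dots,L\}$. Since $L^2\eta\le\sqrt\eta\le\delta\epsilon^2$, it follows that

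$$|v^\top\Sigma x|+|v^\top J^\top y|=|z_{-1}|+|z_0|=O\Big(\sqrt{\delta\,v^\top\Sigma v}\,\|y\|+\delta\epsilon^2\Big).$$

Taking $v$ parallel to $x$ gives $x^\top\Sigma x=O(\delta)(\|y\|^2+\epsilon^2)$. Maximizing over $v$ gives the same bound for $\|J^\top y\|^2$. Finally, $\|Jx\|^2\le x^\top\Sigma x+\eta$ by (3), and the second identity in (8) finishes the proof. □

**Proof of Lemma 5** Define

$$K=\sum_eR_eM_e^{-1}D_e^\top,\qquad\Delta=\sum_eD_eM_e^{-1}D_e^\top,\qquad H=\sum_{e,f}D_eM_e^{-1}M_sM_f^{-1}D_f^\top.$$

With respect to the spaces $\operatorname{col}(D_e)$ and their common orthogonal complement, $K$ is strictly block triangular and $\Delta$ is block diagonal. The matrix $H$ is positive semi-definite of rank at most $q$. With $\Theta=\operatorname{tr}\Delta$, the hypotheses give

$$\|\Delta\|\le\alpha,\qquad\|BK\|_F^2\le\alpha\Theta,\qquad\Theta\ge\sum_e\log\det(I+M_e^{-1}D_e^\top D_e)=\log\frac{\det M_0}{\det M_s}.$$

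Since $R_e^\top R_f+M_s=M_{\max(e,f)}$,

$$K^\top K+H=\sum_{e,f}D_eM_{\min(e,f)}^{-1}D_f^\top=K+K^\top+\Delta.$$

Set $z=\rho^2/(12\alpha)\ge1$, $\Xi=(I+zK)^{-1}$ and $T=I-\Xi=zK\Xi$. Expanding $(I+zK)^\top(I+zK)$ with the last identity yields

$$I=\Xi^\top(I-z\Delta)\Xi+(1+1/z)T^\top T+z\,\Xi^\top H\Xi.\tag{9}$$

All three terms are positive semi-definite, because $z\alpha\le1/2$. Hence $\|\Xi\|^2\le2$, $\|T\|\le1$, and the last term has trace at most $q$.

The matrices $T$ and $\Delta T$ are strictly block triangular, so they have trace zero. Therefore $\operatorname{tr}(\Xi^\top\Xi)=n+\|T\|_F^2$ and $\operatorname{tr}(\Xi^\top\Delta\Xi)\ge\Theta$. Taking traces in (9) gives $\|T\|_F^2\ge(z\Theta-q)/3$.

Let $d$ be the dimension of the eigenspace of $B^\top B$ for eigenvalues at most $\rho^2$. Splitting the range of $T$ along this eigenspace gives

$$\|T\|_F^2\le d+\frac{\|BT\|_F^2}{\rho^2}\le d+\frac{2z^2\alpha\Theta}{\rho^2}=d+\frac{z\Theta}6.$$

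Thus $d\ge z\Theta/6-q/3$. □

**Lemma 6.1** *Let $\mathcal Y_1,\mathcal Y_2,\dots$ be at most $S$ independent random subspaces of $\mathbb R^n$ of dimension at most $r$, and let $\mathcal P_0$ be a fixed subspace. Suppose that $r$ and $\dim\mathcal P_0$ are moderate and $n^{1/2}\le\ell\le n^{3/4}$. Then there is a fixed list of $\exp(\ell N^{O(1)})$ subspaces of moderate dimension, all containing $\mathcal P_0$, such that with probability at least $1-e^{-\ell/2}$ some member $\mathcal P$ satisfies*

$$\|P_{\mathcal Y_i}P_{\mathcal P}^\perp P_{\mathcal Y_j}\|\le N^{-3}\qquad\text{for all }i\ne j.$$

**Proof** Let $\zeta=1/(rN^6)$ and start from $\mathcal P=\mathcal P_0$. Suppose that some $j$ and some unit $y\perp\mathcal P$ make the event $\|P_{\mathcal Y_j}y\|^2>\zeta$ have probability above $e^{-\ell}$, given the previous outcomes. Check this event, add $y$ to $\mathcal P$ if it occurs, and repeat.

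The added vectors are orthonormal, so there are at most $Sr/\zeta$ of them. Give up after $\lceil ne^\ell\rceil$ consecutive negative outcomes, which has total probability at most $(Sr/\zeta+1)e^{-n}$. The final space is determined by the run lengths, which bounds the size of the list.

Each check concerns one subspace, so conditioning on the outcomes preserves independence. At termination, condition also on $\mathcal Y_i$ and apply the stopping condition to $P_{\mathcal P}^\perp v$ for each $v$ in an orthonormal basis of $\mathcal Y_i$. Except with probability $re^{-\ell}$, this gives $\|P_{\mathcal Y_j}P_{\mathcal P}^\perp P_{\mathcal Y_i}\|_F^2\le r\zeta=N^{-6}$. Take a union bound over $i\ne j$. □

**Proof of Lemma 6** Condition on the transcript. Apply Lemma 6.1 to $Q_+,Q_-$ with $\ell=n^{1/2}$, obtaining a list of candidates for a space $\mathcal P_1$. For each fixed candidate, apply it again to $W_1\mathcal P_1,\dots,W_S\mathcal P_1$, with initial space $\mathcal P_1$ and $\ell=n^{3/4}$. This second application is conditioned on the transcript only, so the subspaces are independent. Its failure probability survives a union bound over the first list.

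Outside a negligible event, we obtain spaces $\mathcal P_1\subset\mathcal P_2$ satisfying both conclusions. Over all transcripts, $\mathcal P_2$ belongs to a fixed list of at most $2^Ce^n$ spaces. We also assume $\mathcal G$.

Let $\mathcal T_j\subset\mathbb R^{n/S}$ be spanned by the right singular vectors of $P_{\mathcal P_2}^\perp G_j$ with singular values below $1/8$. Put $\mathcal T=\bigoplus_j\mathcal T_j$.

*Step 1: a $d$-dimensional subspace satisfying (4) gives $d$ singular values of $GP_{\mathcal T}$ that are at least $1.9$.* Let $x$ be a unit vector in that subspace. Then

$$\|P_{\mathcal P_1}^\perp x\|^2\le x^\top P_{Q_+}P_{\mathcal P_1}^\perp P_{Q_-}x+2\rho\le3\rho.$$

So $x'=P_{\mathcal P_1}x$ satisfies $\|(\lambda I-W)x'\|=O(\sqrt\rho)$. Since $x'\in\mathcal P_2$, we get $\|P_{\mathcal P_2}^\perp Wx'\|^2=O(\rho)$. On expanding $W=\sum_jW_j$, the cross terms total $O(S^2N^{-3})=O(\rho)$. Hence

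$$\|P_{\mathcal T}^\perp G^\top x'\|^2\le64\sum_j\|P_{\mathcal P_2}^\perp G_jG_j^\top x'\|^2=O(\rho).$$

Also $\|G^\top x\|^2\ge4-\rho$. Thus $\|P_{\mathcal T}G^\top x\|\ge2-O(\sqrt\rho)\ge1.9$ for small $\rho$.

*Step 2: $\mathcal T$ has small dimension.* Fix a candidate for $\mathcal P_2$. The function

$$f(G)=\Big(\sum_{j,i}\big(\tfrac14-\sigma_i(P_{\mathcal P_2}^\perp G_j)\big)_+^2\Big)^{1/2}$$

is 1-Lipschitz by (F3). By (F1), it vanishes with probability at least $1/2$, since $1-S^{-1/2}>0.29$. Moreover, $f^2\ge\dim\mathcal T/64$. By (F2) and a union bound over the list, except with probability $e^{-n}$,

$$\dim\mathcal T\le r_0:=\lceil128(C/n+2)\rceil.$$

*Step 3: no such $\mathcal T$ gives many large singular values.* Represent $\mathcal T$ by a block diagonal matrix with orthonormal columns. The spectral distance between two such matrices with the same block sizes is the largest distance between their blocks. By a volume bound in each block, all such matrices with at most $r_0$ columns have a $1/10$-net of size at most $(r_0+1)^S21^{r_0n/S}$.

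Passing to a net point $O$ changes singular values by at most $\|G\|/10\le0.21$. For fixed $O$, the matrix $GO$ is Gaussian with a moderate number of columns, so $\|GO\|\le1.19$ with probability at least $1/2$. Apply (F2) to $(\sum_i(\sigma_i(GO)-1.19)_+^2)^{1/2}$. The probability that $d_0$ singular values are at least $1.69$ is at most $e^{-nd_0/8}$.

For $d_0=\lceil32(r_0/S+1)\rceil$, the union over the net has probability at most $e^{-n}$. By Step 1, $d<d_0=O(1+C/(Sn))$. □

**Proof of Lemma 7** We have $(U^\top E)^{-1}=\Gamma(Y^\top Y)^{1/2}$, whose norm is at most $7L^2$. Hence $\|F\|\le N^{-2}$, and $U^\top F=\sigma I$ with $\sigma=N^{-5}$.

The matrices in (5) containing $Z_a$ or $Z_b$ are positive semi-definite for every $F$, because $\|Z_a\|,\|Z_b\|\le1$. So is the remaining matrix, because $\Gamma\succeq\frac34\delta^2I$, $\operatorname{col}(F)\subset\operatorname{col}(E)$ and $0\le t_i\le3$. Rounding is too small to change this.

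Let $A$ be the sum before rounding and scaling, and put $\Psi=(Z_a+Z_b)F^\top/(\lambda-2)$. Then $\|\Psi\|\le N^{-2}$ and $(\lambda-2)\Psi^\top\Psi=F\operatorname{diag}(\tau)F^\top$. If $F'$ consists of the columns of $F$ outside $\mathcal I$, direct multiplication gives

$$\lambda I-A=\begin{bmatrix}I&0\\-\Psi&I\end{bmatrix}^\top\begin{bmatrix}H&0\\0&(\lambda-2)I\end{bmatrix}\begin{bmatrix}I&0\\-\Psi&I\end{bmatrix},\qquad H=\lambda I-A_0+hF'F'^\top.$$

The matrix $H$ is positive semi-definite with kernel $\operatorname{span}\{u_i:i\in\mathcal I\}$. Its $(q+1)$-th smallest eigenvalue is at least $\frac34\delta^2$.

Write a unit vector orthogonal to the kernel as $x=x_1+x_2$, with $x_1\in\operatorname{col}(U)$ and $x_2\perp\operatorname{col}(U)$. Separating the cases $\|x_2\|\ge\sigma/4$ and $\|x_2\|<\sigma/4$, we find

$$x^\top Hx\ge\tfrac34\delta^2\|x_2\|^2+h(\sigma\|x_1\|-\|x_2\|)_+^2\ge h\sigma^2/2.$$

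The congruence changes eigenvalues by factors $1+O(N^{-2})$. Therefore

$$\lambda_1(A)=\lambda_k(A)=\lambda,\qquad\lambda_{k+1}(A)\le\lambda-h\sigma^2/3,\qquad\lambda_{q+1}(A)\le\lambda-0.7\delta^2.$$

The top-$k$ eigenspace is spanned by the vectors $(u_i,\Psi u_i)$ with $i\in\mathcal I$. Rounding changes $A$ by $O(qh^2)$ in norm. By (F3), it moves this eigenspace by $O(qh/\sigma^2)\le N^{-2}$. Since $2N^{-2}\le\epsilon/10$, the claim about $(u_i,0)$ follows. After scaling, $1\le\lambda_k\le\lambda_1\le2$, $\lambda_k>\lambda_{k+1}$ and $\lambda_{q+1}\le1-\delta^2/9\le1-\gamma$. □

**Proof of Lemma 8** Fix $G\in\mathcal G$ and the coins. For each rounded value of $t$, the protocol partitions the pairs $(a,b)$ into at most $2^C$ rectangles. Let $\mathcal R$ be one with probability $\mu(\mathcal R)\ge2^{-2C}$.

By Plancherel's theorem, the kernel $e^{\mathrm is\langle a_j,b_j\rangle}$ has operator norm at most $\min\{1,(2\pi m/|s|)^{m/2}\}$ on $L^2$ of the uniform law on $[0,m^{-1/2}]^m$. Up to unimodular functions of $a$ alone and of $b$ alone, $e^{\mathrm i\langle\xi,\tau\rangle}$ is a tensor product of such kernels, with $s=2\xi_j/(\lambda-2)$. Consequently,

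$$\big|\mathbb E[e^{\mathrm i\langle\xi,\tau\rangle}\mid\mathcal R]\big|\le\mu(\mathcal R)^{-1/2}\Big(\frac{10m}{\|\xi\|_\infty}\Big)^{m/2}\le\Big(\frac{\xi_0}{\|\xi\|_\infty}\Big)^{m/2}.$$

Since $m/2\ge q+2$, Fourier inversion shows that $\tau$ has a density $f_{\mathcal R}$ given $\mathcal R$. Its Lipschitz constant in the $\ell_1$ norm is at most

$$(2\pi)^{-q}\int\|\xi\|_\infty\min\big\{1,(\xi_0/\|\xi\|_\infty)^{q+2}\big\}\,d\xi\le\xi_0^{q+1}.$$

The probability that $t$ falls in the given rounding cell and $(a,b)\in\mathcal R$ is

$$\mu(\mathcal R)\int_{\text{cell}}f_{\mathcal R}(x-h\mathbf 1_{\mathcal I^c})\,dx.$$

Changing $\mathcal I$ shifts the argument by at most $qh$ in $\ell_1$. The cells have total volume at most $4^q$. So the changes in these probabilities sum to at most $4^qqh\,\xi_0^{q+1}\le N^{-20}$.

Under either choice of $\mathcal I$, the smaller rectangles contribute at most $(4/h^2)^q2^{-C}$ in total. This is negligible, because $C\ge n$ and $\log(1/h)\le N^{O(1)}\log n$. Thus the two laws of the transcript differ by less than $0.01$. Averaging over $G$ and the coins completes the proof. □
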